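# On the Convergence of Q-Learning for All Rewards in Ergodic Partially Observable Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-Learning is reliable in Markovian environments, but under partial observability an agent's behavior can change the problem it is trying to learn. Perkins and Pendrith showed that continuous action selection guarantees a fixed point, and left open when it is reached. In this paper, we determine exactly which finite ergodic POMDPs are safe for every reward function. We assume noisy rewards and one decreasing learning rate shared by all action values. We prove that Q-Learning converges for every reward function and every continuous exploration strategy if and only if a matrix computed from the dynamics has rank one less than the number of observations. In *every* other domain, some reward function and some mixture of softmax with a fixed policy give a unique fixed point and almost sure non-convergence. In those domains, plain softmax also has an unstable fixed point for some reward function. A second criterion, the absence of cycles in a certain graph, decides whether ε-greedy fixed points exist for all rewards and exploration distributions. The same criterion decides whether softmax mixtures always have unique fixed points.

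## 1. Introduction

In a Markov decision process (MDP), tabular Q-Learning converges whatever the rewards are and however the agent behaves, provided that it keeps exploring (Watkins & Dayan, 1992). In a partially observable MDP (POMDP), one can run the same algorithm on observations. If the behavior policy is fixed, the action values still converge, to a limit that depends on that policy (Singh et al., 1994; Kara & Yüksel, 2023; Chandak et al., 2024).

The difficulty begins when behavior depends on the action values. With ε-greedy action selection, an agent may switch policies forever (Gordon, 1996). Perkins and Pendrith (2002) traced this to a lack of fixed points, and proved that fixed points exist under every continuous exploration strategy. They asked whether the action values converge, how the fixed points depend on features of the domain, and how the Markovianness of a domain should be measured.

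Later work offers sufficient conditions and counterexamples. Variants of Sarsa converge if the policy is insensitive enough to the values (Perkins & Precup, 2002; Melo et al., 2008). Q-Learning converges if aliased histories have equal optimal action values (Majeed & Hutter, 2018), and Eberhard et al. (2026) give a sufficient condition for a modified algorithm. Gopalan and Thoppe (2022) exhibit several pathologies of ε-greedy learning. Closest to our work, Satpathy (2026) studies softmax learning with pooled state-action pairs, giving sufficient conditions for convergence and examples that cycle around a unique equilibrium. To our knowledge, no earlier result identifies the dynamics for which convergence holds regardless of the rewards.

We identify them here. Call a domain *steered* if the long-run distribution of hidden states behind some observation depends on the policy. One rank computation decides whether this is so. We show that, with noisy rewards and a shared learning rate, every finite ergodic POMDP falls into one of three classes.

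1. **Unsteered domains.** Q-Learning converges under every continuous exploration strategy. With softmax, its limit approaches the best reactive performance as the discount rate tends to one and the temperature to zero.
2. **Steered domains without a feedback cycle.** Both ε-greedy and softmax always have exactly one fixed point. Even so, learning almost surely fails to converge for some reward function and continuous strategy.
3. **Domains with a feedback cycle.** Convergence can fail in the same way. In addition, for almost every exploration distribution, some rewards leave ε-greedy with no fixed point, and others give low-temperature softmax mixtures several.

Most of the work lies in the negative statements. A counterexample may choose its dynamics, whereas we must produce a failure in whatever steered dynamics we are given.

## 2. POMDPs and Reactive Policies

The environment has a finite state set $S$, a finite observation set $O$, and a finite action set $A(o)$ for each observation. Transitions have probabilities $P(s'\mid s,a)$, and mean rewards are $r(s,a)$. We take the observation to be a function of the state, and identify each observation with its set of states. Random observations are covered by making the observation part of the state, in which case rewards may depend on it too. A *domain* is a POMDP without its reward function. A *decision* is an observation with at least two actions.

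Let $\Pi$ be the set of reactive policies that give every action positive probability. We assume that the domain is ergodic, meaning that the state chain is irreducible under these policies. For $\pi\in\Pi$, let $d^\pi$ be the stationary distribution, and define

$$b_o^\pi(s)=\frac{d^\pi(s)}{d^\pi(o)}\quad (s\in o),\qquad \mu^\pi(o,a)=d^\pi(o)\,\pi(o,a).$$

We call $b_o^\pi$ the *belief* at $o$. Averaging rewards and transitions over beliefs gives the *empirical MDP*, with state set $O$, rewards $r^\pi(o,a)$, and transition probabilities $P^\pi(o'\mid o,a)$. Its transition graph is strongly connected and does not depend on $\pi$. It satisfies

$$d^\pi(o')=\sum_{o,a}\mu^\pi(o,a)P^\pi(o'\mid o,a).\tag{1}$$

The average reward is $J(\pi)=\sum_{o,a}\mu^\pi(o,a)r^\pi(o,a)$. All these quantities are rational functions of $\pi$, so each is either identically zero or nonzero almost everywhere.

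A decision $v$ *steers* an observation $o$ if $b_o^\pi$ depends on $\pi(v,\cdot)$. An observation is *steered* if some decision steers it. The domain is steered if some observation is.

Let $N_{v,a}(s)$ be the expected number of visits to $s\notin v$ before returning to $v$, starting from $b_v^\pi$ with action $a$. The usual excursion formula gives

$$d^\pi(s)=d^\pi(v)\sum_a\pi(v,a)N_{v,a}(s).\tag{2}$$

If $v$ does not steer itself, then $N_{v,a}$ does not depend on $\pi(v,\cdot)$. In any case, mean return times to $v$ stay bounded as $\pi(v,\cdot)$ varies, so $d^\pi(v)$ stays bounded away from zero. Together with (1), this gives the following fact.

**Path property.** Let $\pi(v,\cdot)$ vary, with the rest of $\pi$ fixed and $\pi(v,a)$ bounded away from zero. Consider a path in the empirical MDP that starts with $(v,a)$, does not return to $v$, and has constant transition probabilities. Then $\mu^\pi$ is bounded away from zero along that path.

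## 3. Agent Architecture

Fix a discount rate $\gamma\in(0,1)$. The agent starts from an arbitrary table $Q_0$, and at time $t$ it updates one entry:

$$Q_{t+1}(o_t,a_t)=(1-\alpha_t)Q_t(o_t,a_t)+\alpha_t\Big(r_t+\gamma\max_aQ_t(o_{t+1},a)\Big).$$

The learning rates $\alpha_t\in(0,1]$ are deterministic, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$, and $|\alpha_t-\alpha_{t+1}|=O(\alpha_t^2)$. An example is $\alpha_t=(t+1)^{-\kappa}$ with $1/2<\kappa\le1$. The reward $r_t$ is $r(s_t,a_t)$ plus independent, identically distributed, bounded noise with mean zero and positive variance. The variance may be arbitrarily small, and only the negative results use it.

Actions are drawn from $X(Q_t)$, where the *exploration strategy* $X$ maps tables into $\Pi$. We call $X$ *local* if $X(Q)(o,\cdot)$ depends only on the differences among the values $Q(o,\cdot)$. Softmax with temperature $T$ is local, and so is the mixture

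$$X^{\epsilon,\nu,T}(Q)=\epsilon\nu+(1-\epsilon)\,\mathrm{softmax}_T(Q),\qquad \epsilon\in(0,1),\ \nu\in\Pi.$$

For $T=0$ we interpret softmax as greedy choice with ties broken uniformly. Then $X^{\epsilon,\nu,0}$ is ε-greedy selection with exploration distribution $\nu$.

## 4. An Example Demonstrating the Problem with Continuous Exploration Strategies

Consider the example of Perkins and Pendrith (2002). Its states are $A$, $B$, $C^+$, and $C^-$, and the last two share the observation $C$. In $A$, action 0 leads to $B$ and then to $C^+$, while action 1 pays $\theta$ and leads directly to $C^-$. The states $C^\pm$ pay $\pm1$ and return to $A$. All other rewards are zero. With $\theta=0.1$, $\gamma=0.9$, and $T=0.05$, they observed that softmax Q-Learning settles down.

If action 1 has probability $p$, the empirical reward at $C$ is $1-2p$. The learned value $Q(C)$ therefore decreases with $p$. A softmax fixed point satisfies

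$$\theta+\gamma(1-\gamma)Q(C)=T\ln\frac p{1-p},$$

so there is exactly one for every $\theta$.

Now change only $\theta$, to $-0.05\ln9-0.072/0.271\approx-0.3755$. The fixed point moves to $p=0.1$, where $Q(C)=0.8/(1-\gamma^3)$. We show in Section 9 that Q-Learning now converges with probability zero.

The reason is that the two actions are updated at different frequencies. A rise in $Q(C)$ eventually favors action 1, which reaches $C$ sooner. But action 0 is tried nine times as often, so its value rises first. This sends the agent to $C^+$ more often, and $Q(C)$ rises further. Unequal update frequencies are known to destabilize Monte Carlo policy iteration (Bertsekas & Tsitsiklis, 1996; Chen, 2026). We will see that they can destabilize Q-Learning in every steered domain.

## 5. Fixed Points and Their Stability

Let $\mathcal Q(\pi)$ be the optimal action-value function of the empirical MDP. It is continuous in $\pi$. Following Perkins and Pendrith, we call $Q$ a *fixed point* if $Q=\mathcal Q(X(Q))$. Write $V(o)=\max_aQ(o,a)$. The fixed points are the zeros of the mean update

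$$F(Q)(o,a)=\mu^\pi(o,a)\Big(r^\pi(o,a)+\gamma\sum_{o'}P^\pi(o'\mid o,a)V(o')-Q(o,a)\Big),\qquad\pi=X(Q).$$

For smooth $X$, we call a fixed point *unstable* if its greedy actions are unique and the Jacobian of $F$ there has a positive eigenvalue.

We use the following special case of Théorème 1 of Brandière and Duflo (1996). Consider an adapted recursion

$$y_{n+1}=y_n+c_n\big(f(y_n)+\xi_{n+1}+\rho_{n+1}\big),$$

with deterministic $c_n>0$, $\sum c_n=\infty$, $\sum c_n^2<\infty$, and $\sum\|\rho_n\|^2<\infty$. Suppose the $\xi_n$ are bounded martingale differences whose conditional covariances are at least a fixed positive multiple of the identity. If $f$ is $C^2$ near a zero $y^*$, and its Jacobian there has an eigenvalue with positive real part, then $\Pr(y_n\to y^*)=0$.

**Lemma 1** *Let $X$ be continuous.*

*(a) Almost surely, if $Q_t$ converges, its limit is a fixed point.*

*(b) If all policies $X(Q)$ have the same empirical MDP, then $Q_t$ converges almost surely to that MDP's optimal action values.*

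*(c) If $X$ is smooth, then $Q_t$ converges to a given unstable fixed point with probability zero.*

**Proof:** We use the standard Poisson equation decomposition (Benveniste et al., 1990). The iterates stay in a bounded set, on which $X$ takes values in a compact subset of $\Pi$. Write $Q_{t+1}=Q_t+\alpha_tY_{t+1}$, and let $f(Q,s)$ be the mean of $Y_{t+1}$ given $Q_t=Q$ and $s_t=s$. Let $P_Q$ and $d_Q$ be the state transition matrix and stationary distribution under $X(Q)$. Then

$$h(Q,\cdot)=(I-P_Q+\mathbf 1d_Q^\top)^{-1}\big(f(Q,\cdot)-F(Q)\big)$$

satisfies $f-F=h-P_Qh$. Put $y_t=Q_t+\alpha_th(Q_t,s_t)$. Substitution gives

$$y_{t+1}=y_t+\alpha_t\big(F(y_t)+\xi_{t+1}+\rho_{t+1}\big),\tag{3}$$

where

$$\begin{aligned}\xi_{t+1}&=Y_{t+1}-f(Q_t,s_t)+h(Q_t,s_{t+1})-(P_{Q_t}h)(Q_t,s_t),\\ \rho_{t+1}&=F(Q_t)-F(y_t)+\tfrac{\alpha_{t+1}}{\alpha_t}h(Q_{t+1},s_{t+1})-h(Q_t,s_{t+1}).\end{aligned}$$

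The $\xi_t$ are bounded martingale differences. By uniform continuity $\rho_t\to0$, and for smooth $X$ we have $\rho_{t+1}=O(\alpha_t)$.

The series $\sum\alpha_t\xi_{t+1}$ converges almost surely. So $z_t=y_t+\sum_{j\ge t}\alpha_j\xi_{j+1}$ satisfies $z_t-Q_t\to0$ and $z_{t+1}=z_t+\alpha_t(F(z_t)+o(1))$. Since $\sum\alpha_t=\infty$, this proves (a).

For (b), let $Q^*$ be the optimal action values, and let $m>0$ bound the frequencies $\mu$ from below. The Bellman operator is a contraction, so

$$\|z_{t+1}-Q^*\|_\infty\le\big(1-\alpha_tm(1-\gamma)\big)\|z_t-Q^*\|_\infty+o(\alpha_t).$$

Hence $z_t\to Q^*$.

For (c), sum (3) over blocks of $|S|$ steps. This gives a recursion with rates $c_n=\alpha_{n|S|}$, mean field $|S|F$, and remainder $O(c_n)$. Within a block, every pair $(o,a)$ is visited with conditional probability bounded away from zero. The reward noise is uncorrelated with the rest of $\xi_{t+1}$, so the block noise has conditional covariance at least a fixed positive multiple of the identity. The theorem of Brandière and Duflo applies. □

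The next lemma lets us place a fixed point wherever we wish. For $\zeta\ge0$, $\pi\in\Pi$, and any reactive policy $\sigma$, define a linear operator on tables by

$$(L_\zeta R)(o,a)=\Big(1+\frac\zeta{\mu^\pi(o,a)}\Big)R(o,a)-\gamma\sum_{o',a'}P^\pi(o'\mid o,a)\,\sigma(o',a')R(o',a').$$

This matrix is strictly diagonally dominant, with positive diagonal and nonpositive off-diagonal entries. Its determinant is therefore positive, and its inverse is nonnegative.

**Lemma 2** *Let $X$ be smooth, let $Q^*$ be a table with a unique greedy policy $\sigma$, and let $\pi=X(Q^*)$. Suppose $g(s,a)$ satisfies $b_o^\pi\cdot g(\cdot,a)=0$ for all $(o,a)$. Then $Q^*$ is a fixed point for the reward function*

$$r(s,a)=Q^*(o,a)-\gamma\sum_{o'}P(o'\mid s,a)V^*(o')+g(s,a)\qquad(s\in o).$$

*Let $\partial_Rb_o$ be the derivative of $b_o^{X(Q)}$ at $Q^*$ in direction $R$, and put $(KR)(o,a)=\partial_Rb_o\cdot g(\cdot,a)$. Then*

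$$\zeta I-F'(Q^*)=\mathrm{diag}(\mu^\pi)\,(L_\zeta-K).$$

**Proof:** With $\mu$, $b$, and $P$ evaluated at $X(Q)$, we have

$$F(Q)(o,a)=\mu(o,a)\Big(b_o\cdot g(\cdot,a)+\gamma\sum_{o'}P(o'\mid o,a)(V-V^*)(o')-(Q-Q^*)(o,a)\Big).\tag{4}$$

Each term in parentheses vanishes at $Q^*$. Differentiating there gives the formula. □

## 6. Convergence in Unsteered Domains

Steering is defined in terms of all policies, but it can be tested at a single one. Fix any $\pi_0\in\Pi$, and regard its beliefs $b_o$ as vectors in $\mathbb R^S$. Let $\Lambda$ be the matrix with one column for each pair $(o,a)$, given by

$$\Lambda_{s',(o,a)}=\sum_sb_o(s)P(s'\mid s,a)-b_o(s').$$

**Theorem 1** *For any ergodic domain, $\operatorname{rank}\Lambda\ge|O|-1$, with equality if and only if the domain is unsteered.*

**Proof:** Form $\bar\Lambda$ by summing the rows of $\Lambda$ within each observation. A left null vector of $\bar\Lambda$ is harmonic for the irreducible empirical chain, and hence constant. Constant vectors are left null vectors, so $\operatorname{rank}\bar\Lambda=|O|-1$. Since $\ker\Lambda\subseteq\ker\bar\Lambda$, the inequality holds, with equality exactly when the kernels agree.

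Suppose they agree. Given $\pi\in\Pi$, let $d$ be its stationary distribution in the empirical MDP of $\pi_0$. The vector $d(o)\pi(o,a)$ lies in $\ker\bar\Lambda=\ker\Lambda$. This says that $\sum_od(o)b_o$ is stationary for $\pi$ in the POMDP. Hence $b_o^\pi=b_o$ for all $o$.

Conversely, suppose the domain is unsteered. Given a positive $\mu\in\ker\bar\Lambda$, let $\pi(o,\cdot)$ be proportional to $\mu(o,\cdot)$. By (1) and uniqueness of the empirical chain's stationary distribution, $\mu$ is a multiple of $\mu^\pi$. So $\Lambda\mu=0$. The space $\ker\bar\Lambda$ contains a positive vector, and is therefore spanned by positive vectors. □

**Theorem 2** *In an unsteered ergodic domain, for any reward function and any continuous exploration strategy, there is exactly one fixed point, and Q-Learning converges to it almost surely. Under softmax, the average reward of the limiting policy tends to $\sup_{\pi\in\Pi}J(\pi)$ as $\gamma\to1$ and $T\to0$.*

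**Proof:** There is only one empirical MDP, so the first claim follows from Lemma 1(b). Let $Q$ be the limit. By (1), every $\pi\in\Pi$ satisfies

$$J(\pi)=(1-\gamma)\sum_od^\pi(o)V(o)-\sum_{o,a}\mu^\pi(o,a)\big(V(o)-Q(o,a)\big).$$

The last sum is nonnegative, and for the softmax policy it is at most $T\ln\max_o|A(o)|$. Also, $V(o')-V(o)$ is at most $2\|r\|_\infty$ times the least expected travel time from $o$ to $o'$ in the empirical MDP. So the first term varies with $\pi$ by only $O(1-\gamma)$. □

Unsteered domains need not be Markovian. They include all domains in which actions affect only rewards. They also include those in which each ambiguous observation has one action and is always entered at the same state.

## 7. Non-Convergence in Steered Domains

We now show that Theorem 2 extends to no other domain.

**Theorem 3** *For any steered ergodic domain, any $\gamma\in(0,1)$, and any $\epsilon$ sufficiently close to one, there are $\nu\in\Pi$, $T>0$, and a reward function for which $X^{\epsilon,\nu,T}$ has exactly one fixed point, and that fixed point is unstable. Consequently, from every initial table, Q-Learning almost surely fails to converge.*

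Thus convergence can fail even when behavior stays arbitrarily close to a fixed policy.

**Proof:** Let $v$ be a decision that steers some observation. We will single out two actions at $v$, called 0 and 1. Write $\dot b_o$ for the derivative of $b_o$ as probability moves from action 0 to action 1.

Our first goal is to find $\pi^*\in\Pi$, a deterministic policy $\sigma$ with $\sigma(v)=0$, and a table $k$ that vanishes wherever $\dot b_o=0$ at $\pi^*$, such that

$$G(\zeta)=(L_\zeta^{-1}k)(v,1)-(L_\zeta^{-1}k)(v,0)$$

satisfies

$$G(0)\le0<G(\zeta_0)\quad\text{for some }\zeta_0>0.\tag{5}$$

As in Section 4, this means that feedback is stabilizing in the long run but destabilizing in the short run.

One estimate will be used twice. Let $e$ be the indicator table of $(v,0)$. Then $(L_0^{-1}e)(v,0)\ge1$ is the discounted number of visits to $v$ under $\sigma$, starting from $v$. The entry $(L_0^{-1}e)(v,1)$ is at most $\gamma$ times this number. Therefore

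$$c:=(L_0^{-1}e)(v,0)-(L_0^{-1}e)(v,1)\ge1-\gamma.\tag{6}$$

*Case 1: $v$ steers itself.* Choose actions 0 and 1 so that $\dot b_v$ is not identically zero, and take any deterministic $\sigma$ with $\sigma(v)=0$. Set $k(v,0)=1$, $k(v,1)=1-\gamma$, and $k=0$ elsewhere. Then $G(0)=1-\gamma-c\le0$, while

$$\lim_{\zeta\to\infty}\zeta G(\zeta)=(1-\gamma)\mu(v,1)-\mu(v,0).$$

To obtain (5), choose $\pi^*$ with $\dot b_v\neq0$ in the open set where $\pi(v,0)<(1-\gamma)\pi(v,1)$.

*Case 2: $v$ does not steer itself.* Fix the policy away from $v$ so that some $b_o$ still depends on $\pi(v,\cdot)$. By (2), there are actions 0 and 1 for which $N_{v,0}$ and $N_{v,1}$ are linearly independent on $o$. Give any other actions at $v$ small fixed positive probabilities. Give actions 1 and 0 probabilities $p$ and $\bar p-p$, where $\bar p$ is the remaining mass.

By (2), each belief is the normalization of an affine function of $p$. So it is either constant or has nonzero derivative for all $p\in(0,\bar p)$. Let $Z$ be the set of observations of the second kind. Then $v\notin Z$, and $o\in Z$ if the other actions' probabilities are small enough. Empirical transitions from observations outside $Z$ do not depend on $p$.

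Both $N_{v,0}$ and $N_{v,1}$ are nonzero on $o$, so from both $(v,0)$ and $(v,1)$ some empirical path reaches $Z$ without returning to $v$. Let $\sigma(v)=0$. Elsewhere, let $\sigma$ follow shortest $v$-avoiding paths to $Z$ wherever they exist. Let $W(x)=E[\gamma^\tau]$, where $\tau$ is the hitting time of $Z$ from observation $x$ under $\sigma$ in the empirical MDP. This function does not depend on $p$. Define

$$k(z,a)=1-\gamma\sum_xP(x\mid z,a)W(x)\in[1-\gamma,1]\qquad(z\in Z),$$

and $k=0$ elsewhere. The table $L_0^{-1}k$ equals 1 on $Z$ and $\gamma PW$ elsewhere. Hence $G(0)$ does not depend on $p$.

The table $R=L_1^{-1}k$ takes values in $[0,1/(1-\gamma)]$ and satisfies

$$R(x,a)=\frac{\mu(x,a)}{1+\mu(x,a)}\Big(k(x,a)+\gamma\sum_{x'}P(x'\mid x,a)R(x',\sigma(x'))\Big).$$

As $p\to0$, we have $R(v,1)\to0$, while $R(v,0)$ stays bounded away from zero by the path property. So $G(1)<0$ for small $p$. Likewise, $G(1)>0$ for $p$ near $\bar p$. If $G(0)\le0$, take $p$ near $\bar p$. Otherwise take $p$ small and replace $k$ by $-k$. Either way, (5) holds.

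*Construction of the agent.* Scale $k$ so that $G(\zeta_0)=2$. Where $\dot b_o\ne0$, the vectors $b_o$ and $\dot b_o$ are linearly independent, since their entries sum to 1 and 0. So we can choose $g$ with

$$b_o\cdot g(\cdot,a)=0,\qquad\dot b_o\cdot g(\cdot,a)=k(o,a)$$

at $\pi^*$, for all $(o,a)$.

For small $T>0$, set $Q^*(o,\sigma(o))=0$, $Q^*(v,1)=-T$, and all other entries to $-1$. Let $\phi$ be the logistic function, and put

$$1-\epsilon=\frac T{\phi'(-1)},\qquad\nu=\frac{\pi^*-(1-\epsilon)\,\mathrm{softmax}_T(Q^*)}\epsilon.$$

For small $T$, we have $\nu\in\Pi$, and $X=X^{\epsilon,\nu,T}$ satisfies $X(Q^*)=\pi^*$. Use the reward function of Lemma 2.

For a perturbation $R$ of size $O(T)$, write $x=R(v,1)-R(v,0)$. The policy $X(Q^*+R)$ is obtained from $\pi^*$ by moving probability

$$\delta=(1-\epsilon)\big(\phi(-1+x/T)-\phi(-1)\big)$$

from action 0 to action 1, up to an error whose derivative in $R$ is $O(e^{-1/T})$. Note that $\delta$ has the sign of $x$, that $\delta=O(|x|)$, and that $d\delta/dx=1$ at $x=0$.

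*Instability.* As $T\to0$, the operator $K$ tends to the rank-one map $R\mapsto xk$. Thus

$$\det(L_{\zeta_0}-K)\to\det(L_{\zeta_0})\big(1-G(\zeta_0)\big)<0.$$

For small $T$, the characteristic polynomial of $F'(Q^*)$ is negative at $\zeta_0$, and so has a larger real root.

*Uniqueness.* Let $Q^*+R$ be a fixed point. Every policy $X(Q)$ is within $O(T)$ of $\pi^*$, so (4) gives $\|R\|_\infty\le O(T)+\gamma\|R\|_\infty$. Hence $R=O(T)$. The greedy action can then change only at $v$, where $(V-V^*)(v)=R(v,0)+(x-T)^+$. Expanding (4), and using $\gamma P(v\mid\cdot)=e-L_0e$, gives

$$L_0R=\delta k+(x-T)^+(e-L_0e)+o(1)\|R\|\qquad(T\to0).$$

It follows that $\|R\|=O(|x|)$, and then that

$$x=\delta G(0)+(1-c)(x-T)^++o(1)|x|.$$

Multiply by the sign of $x$ and apply (5) and (6). The result is $|x|\le(\gamma+o(1))|x|$. For small $T$ this forces $x=0$, and so $R=0$.

Non-convergence follows from parts (a) and (c) of Lemma 1. □

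Theorem 3 chooses the exploration strategy to suit the domain. Instability also occurs under plain softmax. There, all decisions respond to a perturbation at once, and we must show that their effects cannot always cancel.

**Theorem 4** *For any steered ergodic domain, any $\gamma\in(0,1)$, and any $T>0$, there is a reward function for which softmax at temperature $T$ has an unstable fixed point.*

**Proof:** Every $\pi\in\Pi$ is the softmax policy of $Q^*=T\ln\pi$. Write

$$\partial_Rb_o=\sum_{v,a}\beta_o(v,a)R(v,a).$$

The vectors $\beta_o(v,a)$ are rational in $\pi$, and they sum to zero over $a$. If $v$ steers $o$, at least two of them are not identically zero.

*Step 1: Reduction.* It suffices to find $\zeta>0$, $\pi\in\Pi$, a possibly stochastic $\sigma$, and an arbitrary $g$ such that

$$\det(L_\zeta-K)\ne\det L_\zeta.\tag{7}$$

Indeed, both sides are affine in each $\sigma(o,\cdot)$, so (7) then holds for a deterministic $\sigma$. Both sides are rational in $\pi$, so (7) also holds for some $\pi$ whose uniquely most likely actions are those of $\sigma$. The left side is now a nonconstant polynomial in $g$ that is affine in each coordinate, so it vanishes for some $g$. Subtracting the means $b_o\cdot g(\cdot,a)$ leaves $K$ unchanged. Lemma 2 then gives a fixed point with eigenvalue $\zeta$.

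Given $\zeta$ and $\pi$, let $\mathcal R$ be the linear space of pairs $(R,W)$, consisting of a table and a function on $O$, that satisfy two conditions. First, $W(o)=R(o,a)$ whenever $a$ is the only action at $o$. Second, at every unsteered $o$ and for every $a$,

$$\Big(1+\frac\zeta{\mu(o,a)}\Big)R(o,a)=\gamma\sum_{o'}P(o'\mid o,a)W(o').\tag{8}$$

The values of $R$ at steered observations and of $W$ at decisions are *free data*. By diagonal dominance, they determine the remaining values as rational functions of $(\zeta,\pi)$. We prove that for almost every $(\zeta,\pi)$:

- **(A)** For each steered $o$, some element of $\mathcal R$ has $\partial_Rb_o\ne0$.
- **(B)** Some element of $\mathcal R$ has $\min_aR(w,a)<W(w)<\max_aR(w,a)$ at every decision $w$.

These claims imply (7). Condition (B) is open in $\mathcal R$, and (A) excludes only finitely many proper subspaces. So a single element satisfies (B) and has $\partial_Rb_o\neq0$ for every steered $o$. Choose a stochastic $\sigma$ with $W(o)=\sum_a\sigma(o,a)R(o,a)$. At steered observations, choose $g$ so that $\partial_Rb_o\cdot g(\cdot,a)=(L_\zeta R)(o,a)$. By (8), $(L_\zeta-K)R=0$. Since $R\ne0$ and $L_\zeta$ is invertible, (7) follows.

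*Step 2: Proof of (B).* Require $W=1$ at steered observations, and require $W(o)$ to be the mean of $R(o,\cdot)$ at unsteered ones. With (8), this has a unique solution in $[0,1]$, which is rational in $(\zeta,\pi)$. At steered decisions, choose free values of $R$ on both sides of 1.

For an unsteered decision $w$, let $a$ be the first action of a shortest empirical path from $w$ to a steered observation. Move the probability of another action $a'$ to $a$. Then $R(w,a')\to0$, while $R(w,a)$ stays bounded away from zero by the path property. So $R(w,\cdot)$ is nonconstant for almost every $(\zeta,\pi)$, and its mean lies strictly between its extremes.

*Step 3: Proof of (A).* Fix a steered $o$, and call a pair $(v,a)$ *active* if $\beta_o(v,a)$ is not identically zero. If an active pair belongs to a steered decision, take $R$ to be its indicator and $W=0$. We may therefore assume that every decision that steers $o$ is unsteered.

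For such a decision $v$, let $U(v,a)$ be the set of observations $x\ne v$ on which $N_{v,a'}$ vanishes for every $a'\ne a$. This set does not depend on $\pi\in\Pi$. Choose an active pair $(v,a)$ for which $|U(v,a)|$ is smallest.

We claim that no decision $w\in U(v,a)$ steers $o$. Suppose one does. It has two active actions, and $v\in U(w,c)$ for at most one action $c$. So there is an active pair $(w,c)$ with $v\notin U(w,c)$. Then $N_{w,c'}$ is nonzero on $v$ for some $c'\ne c$. Since $v$ is unsteered, (2) shows that $N_{w,c'}$ is proportional to $b_v$ on $v$, and so is positive at every state of $v$.

Any observation $x\ne v$ outside $U(v,a)$ is reached in an excursion from $v$ that begins with an action other than $a$. That excursion avoids $w$, because $w\in U(v,a)$. Concatenating paths shows that $N_{w,c'}$ is nonzero on $x$. Hence $U(w,c)\subseteq U(v,a)\setminus\{w\}$, contradicting minimality. This proves the claim.

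Now start from a policy with $\beta_o(v,a)\ne0$. Vary $p=\pi(v,a)$, keeping the other probabilities at $v$ in fixed proportion. By (2), all frequencies are analytic at $p=0$, and observations outside $U(v,a)$ have positive frequency there. Since $v$ steers $o$, we have $o\notin U(v,a)$. So every $\beta_o(w,c)$ is analytic at $p=0$.

Set all free data to 1, so that $0\le R\le1$. By the claim, each active pair $(w,c)\ne(v,a)$ has positive frequency at $p=0$. By (1), so does every unsteered single-action observation that enters the computation of $R(w,c)$ through (8). Thus $R(w,c)$ is analytic in $(\zeta,p)$ at $(0,0)$.

Suppose that $\partial_Rb_o$ vanished identically. Then $\beta_o(v,a)R(v,a)$ would be analytic at $(0,0)$, and hence so would $p^jR(v,a)$ for some $j$. This last function is bounded by $p^j$ for positive $\zeta$ and $p$, so its power series is divisible by $p^j$. Therefore $R(v,a)$ would extend continuously to $(0,0)$.

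But for fixed $\zeta>0$, (8) gives $R(v,a)\to0$ as $p\to0$. For fixed $p>0$, as $\zeta\to0$, it gives $R(v,a)\to E[\gamma^\tau]$, where $\tau$ is the time from $(v,a)$ to the next decision or steered observation in the empirical MDP. This limit is positive and independent of $p$. The contradiction proves (A). □

**Corollary 1** *Fix an ergodic domain, $\gamma\in(0,1)$, and $T>0$. For the agent of Section 3, the following are equivalent.*

1. *The domain is unsteered.*
2. *$\operatorname{rank}\Lambda=|O|-1$.*
3. *Q-Learning converges almost surely for every reward function and every continuous exploration strategy.*
4. *For every reward function, softmax at temperature $T$ has a unique fixed point, and Q-Learning converges to it almost surely.*
5. *For every reward function, the worst average reward of a softmax fixed point tends to $\sup_\Pi J$ as the discount rate tends to one and the temperature to zero.*

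**Proof:** Theorems 1–4 give everything except that statement 5 implies statement 1. Suppose the domain is steered. Then some belief $b_o^\pi$ differs from the belief at $o$ under the uniform policy. Choose an action-independent reward, supported on $o$, with mean zero under the latter belief and positive mean under $b_o^\pi$. The zero table is a softmax fixed point for every discount rate and temperature. It earns zero, while $J(\pi)>0$. □

## 8. Existence and Uniqueness of Fixed Points

We next ask which domains can lose their fixed points under discontinuous exploration. Steering is not enough, because a change of belief must also come back to affect the choice that caused it.

For $\pi\in\Pi$ and any reactive policy $\sigma$, let $P_\sigma^\pi$ be the transition matrix of $\sigma$ in the empirical MDP of $\pi$. Define the row vector

$$H_{v,a,a'}=\gamma\big(P^\pi(\cdot\mid v,a)-P^\pi(\cdot\mid v,a')\big)(I-\gamma P_\sigma^\pi)^{-1}.$$

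Its entry at $o$ is the effect of a unit reward at $o$ on the advantage of $a$ over $a'$. A decision $v$ *hears* $o$ if $o=v$, or if $H_{v,a,a'}(o)\ne0$ for some $\pi,\sigma,a,a'$. The *feedback graph* has the decisions as vertices, with an edge $u\to v$ if $u$ steers an observation that $v$ hears. Self-loops count as cycles.

**Lemma 3** *(a) If two empirical MDPs, possibly for different reward functions, agree at all observations heard by $v$, then their optimal action values at $v$ differ by a constant.*

*(b) If $v$ hears a decision $w$, and $w$ hears $o$, then $v$ hears $o$. Moreover, $H_{v,a,a'}(o)$ depends on $\sigma(w,\cdot)$ only if $v$ hears $w$ and $w$ hears $o$.*

**Proof:** For (a), let $Q$ and $Q'$ be the two solutions, and let $\pi$ induce the first MDP. The number $(V-V')(o)$ lies between the extremes of $(Q-Q')(o,\cdot)$, so it is their average under some $\sigma(o,\cdot)$. Then $f=(I-\gamma P^\pi_\sigma)(V-V')$ vanishes at the observations heard by $v$. The two advantages of $a$ over $a'$ differ by $H_{v,a,a'}\cdot f=0$.

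For (b), move probability in $\sigma(w,\cdot)$ from $c'$ to $c$. Differentiating the matrix inverse shows that $H_{v,a,a'}(o)$ has derivative

$$H_{v,a,a'}(w)\,H_{w,c,c'}(o).$$

This gives the second claim. The first is trivial if $w=v$ or $o=w$. Otherwise it holds because a product of nonzero rational functions is nonzero. □

The roles of acyclic graphs and of signed cycles are familiar from Boolean networks (Robert, 1986; Richard, 2019), and Koller and Milch (2003) use a related graph for games. The task here is to realize a cycle of either sign by choosing only the rewards.

**Theorem 5** *Fix an ergodic domain and $\gamma\in(0,1)$.*

*(a) If the feedback graph is acyclic, then for every reward function, every local exploration strategy, continuous or not, has exactly one fixed point.*

*(b) If it has a cycle, then for every $\epsilon\in(0,1)$ and almost every $\nu\in\Pi$, there is a nonempty open set of reward functions for which $X^{\epsilon,\nu,0}$ has no fixed point. There is also a reward function for which $X^{\epsilon,\nu,T}$ has at least two fixed points for all sufficiently small $T\ge0$.*

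**Proof:** For (a), Lemma 3(a) shows that the differences among $\mathcal Q(\pi)(v,\cdot)$ depend only on the policies at predecessors of $v$. The equation $\pi=X(\mathcal Q(\pi))$ therefore has exactly one solution, found in topological order.

For (b), take a shortest cycle $u_1\to\dots\to u_n\to u_1$, with indices modulo $n$. Let $o_i$ be steered by $u_i$ and heard by $u_{i+1}$. There are no other edges among these vertices. With Lemma 3(b), this gives:

> (†) Among the cycle's vertices, only $u_{i+1}$ hears $o_i$ or $u_{i+1}$, and only $u_i$ steers an observation heard by $u_{i+1}$.

*Choosing a background policy.* For each $i$ with $o_i\ne u_{i+1}$, some function $H_{u_{i+1},a,a'}(o_i)$ is not identically zero. After multiplication by $\det(I-\gamma P^\pi_\sigma)$, it is affine in each row of $\sigma$. So it is a nonzero function of $\pi$ for some deterministic $\sigma$.

The functions for different indices depend on disjoint sets of rows. Indeed, if those for $i$ and $j$ both depend on $\sigma(w,\cdot)$, then $u_{i+1}$ hears $o_j$ by Lemma 3(b), so $i=j$. A single deterministic $\sigma$ therefore serves all indices.

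*Choosing two actions.* At $v=u_{i+1}$, partition the actions in two ways. In the first partition, two actions are equivalent if moving probability between them never changes the belief at $o_{i+1}$.

The second partition consists of singletons if $o_i=v$. Otherwise, let $\psi_a(\pi)$ be the empirical value at $v$, for a unit reward at $o_i$, of the policy $\sigma$ modified to take $a$ at $v$. Group actions whose functions $\psi_a$ are equal. By the policy difference identity, $\psi_a-\psi_{a'}$ is a positive multiple of $H_{v,a,a'}(o_i)$ evaluated with $\sigma(v)=a'$.

Both partitions have at least two classes, so some pair of actions is separated by both. Call them 0 and 1, and reset $\sigma(v)=0$. By (†) and Lemma 3(b), this leaves the functions $H$ for other indices unchanged.

*Choosing $\nu$.* For $x\in\{0,\frac12,1\}^n$, let $\sigma^x$ take action 1 at $u_i$ with probability $x_i$ and otherwise follow $\sigma$. Put $\pi^x=\epsilon\nu+(1-\epsilon)\sigma^x$. Let $H_i$ be the value of $H_{u_{i+1},1,0}(o_i)$ at $(\pi^0,\sigma)$, or let $H_i=1$ if $o_i=u_{i+1}$. For almost every $\nu$, all $H_i$ are nonzero.

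By (†), the belief at $o_i$ depends on $x$ only through $x_i$. For almost every $\nu$, it differs between $x_i=0$ and $x_i=1$. Otherwise this rational function of the policy would be periodic in the direction from action 0 to action 1. It would then be constant in that direction, contrary to the choice of actions.

*Choosing rewards.* Let $h_i$ be a function on the states of $o_i$ with mean 1 when $x_i=0$ and mean 0 when $x_i=1$. Pay $t_ih_i(s)$ at $o_i$, for every action if $o_i\ne u_{i+1}$ and only for action 1 otherwise. Pay a further constant $\theta_i$ for action 1 at $u_{i+1}$. Once $t_i$ and $\theta_i$ are chosen, penalize every action used by no $\sigma^x$ heavily enough that it is never greedy in any empirical MDP.

Consider the advantage of action 1 over action 0 at $u_{i+1}$ in $\mathcal Q(\pi^x)$. By (†) and Lemma 3(a), it depends on $x$ only through $x_i$. It is also unchanged if we delete the payments for other indices and heavily penalize action 1 at the other cycle vertices. Only one real choice then remains. By policy improvement, the optimal advantage has the same sign as the advantage computed under $\sigma$. The latter equals

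$$\theta_i+t_iH_i\quad\text{if }x_i=0,\qquad\qquad\theta_i\quad\text{if }x_i=1.$$

We can prescribe both signs freely. A small change of $\theta_i$ also rules out a tie at $x_i=\frac12$. Thus each edge can be made to copy or to negate $x_i$, and no fixed point has a tie.

If one edge negates and the rest copy, there is no ε-greedy fixed point. This rests on finitely many strict inequalities, so it persists on an open set of rewards.

If all edges copy, then $x=(0,\dots,0)$ and $x=(1,\dots,1)$ give two fixed points with unique greedy actions. Take disjoint closed balls around them on which those actions remain uniquely greedy. For small $T>0$, the continuous map $\mathcal Q\circ X^{\epsilon,\nu,T}$ sends each ball into itself. Brouwer's theorem gives a fixed point in each. □

**Corollary 2** *For an ergodic domain and $\gamma\in(0,1)$, the following are equivalent.*

1. *The feedback graph is acyclic.*
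2. *ε-greedy selection has a fixed point for every reward function, $\epsilon$, and $\nu$.*
3. *Every continuous local exploration strategy has a unique fixed point for every reward function.*

Both equivalences are immediate from Theorem 5. The domains in which continuity is needed to guarantee existence are thus exactly those in which it fails to guarantee uniqueness.

## 9. Example Revisited

In the domain of Section 4, the belief at $C$ is $(1-p,p)$, so $A$ steers $C$. The two actions reach $C$ after different delays, so $A$ also hears $C$. The feedback graph has a self-loop, which accounts for the missing ε-greedy fixed point found by Perkins and Pendrith.

We now verify instability at $p=0.1$. Relative to $d(A)$, the entries $(A,0)$, $(A,1)$, $B$, and $C$ are updated with frequencies $1-p$, $p$, $1-p$, and 1. Put $\zeta=z\,d(A)$, and look for a solution of $(L_\zeta-K)R=0$ with $R(C)=1$. The equations at $A$ and $B$ give

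$$R(A,0)=\Big(\frac{\gamma(1-p)}{1-p+z}\Big)^2,\qquad R(A,1)=\frac{\gamma p}{p+z}.$$

The equation at $C$ is

$$1+z-\gamma R(A,0)=\frac{2p(1-p)}T\big(R(A,0)-R(A,1)\big).$$

At $z=0.2$, the left side is less than 0.72 and the right side exceeds 0.87. For large $z$, the left side is the greater. So there is a positive eigenvalue. Since the fixed point is unique, Lemma 1 shows that plain softmax Q-Learning almost surely fails to converge.

Two small changes produce the other classes. If $B$ is removed, both actions lead directly to observation $C$. Then $A$ steers $C$ but does not hear it. Every local strategy has exactly one fixed point, yet Theorem 3 still applies. If instead $C^+$ and $C^-$ are given different observations, the domain is unsteered and Theorem 2 applies.

## 10. Conclusions and Future Work

For finite ergodic POMDPs with noisy rewards and a shared learning rate, Q-Learning converges for all rewards and continuous exploration strategies exactly when the policy cannot change what an observation means. These are also exactly the domains in which softmax fixed points always approach the best reactive performance. The integer $\operatorname{rank}\Lambda-(|O|-1)$ vanishes on precisely these domains, which makes it a candidate measure of non-Markovianness. Existence and uniqueness of fixed points require only an acyclic feedback graph, so they cannot by themselves guarantee convergence.

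Our negative results are worst-case over rewards, and a steered domain may behave well for the rewards of interest. A quantitative theory would relate the strength of steering to the range of safe temperatures.

Several other questions remain. For plain softmax we proved that every steered domain can have an unstable fixed point, but outside the example we did not exclude convergence to a different one. Theorem 5(b) covers almost every exploration distribution, which need not include the uniform one. Learning rates based on visit counts change the relative speeds on which Theorem 3 relies, and the convergence results of Satpathy (2026) suggest that they may enlarge the safe class. Finally, Sarsa's targets depend on the policy even in an MDP, so its classification will need a further idea.

## References

Benveniste, A., Métivier, M., & Priouret, P. (1990). *Adaptive algorithms and stochastic approximations.* Springer.

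Bertsekas, D. P., & Tsitsiklis, J. N. (1996). *Neuro-dynamic programming.* Athena Scientific.

Brandière, O., & Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 32*, 395–427.

Chandak, S., Shah, P., Borkar, V. S., & Dodhia, P. (2024). Reinforcement learning in non-Markovian environments. *Systems & Control Letters, 185.*

Chen, Y. (2026). Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration. arXiv:2606.15978.

Eberhard, O., Vernade, C., & Muehlebach, M. (2026). Commit to the bit: Reactive reinforcement learning done right. arXiv:2605.28276.

Gopalan, A., & Thoppe, G. (2022). Does DQN learn? arXiv:2205.13617.

Gordon, G. (1996). *Chattering in Sarsa(λ).* CMU Learning Lab internal report.

Kara, A. D., & Yüksel, S. (2023). Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123.

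Koller, D., & Milch, B. (2003). Multi-agent influence diagrams for representing and solving games. *Games and Economic Behavior, 45*, 181–221.

Majeed, S. J., & Hutter, M. (2018). On Q-learning convergence for non-Markov decision processes. *Proceedings of the Twenty-Seventh International Joint Conference on Artificial Intelligence.*

Melo, F. S., Meyn, S. P., & Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *Proceedings of the Twenty-Fifth International Conference on Machine Learning.*

Perkins, T. J., & Pendrith, M. D. (2002). On the existence of fixed points for Q-Learning and Sarsa in partially observable domains. *Proceedings of the Nineteenth International Conference on Machine Learning.*

Perkins, T. J., & Precup, D. (2002). A convergent form of approximate policy iteration. *Advances in Neural Information Processing Systems 15.*

Richard, A. (2019). Positive and negative cycles in Boolean networks. *Journal of Theoretical Biology, 463*, 67–76.

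Robert, F. (1986). *Discrete iterations: A metric study.* Springer.

Satpathy, A. (2026). Coarse learning in Markov decision problems. arXiv:2612.17088.

Singh, S., Jaakkola, T., & Jordan, M. (1994). Learning without state-estimation in partially observable Markovian decision processes. *Proceedings of the Eleventh International Conference on Machine Learning.*

Watkins, C. J. C. H., & Dayan, P. (1992). Q-learning. *Machine Learning, 8*, 279–292.
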